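# Computational Sufficiency without Symmetry: Normal Cones and Polyhedral Penalties

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vu (2018b) proved that least squares with a solar penalty is computationally minimal for the estimators that share the penalty and have generators invariant under an associated reflection group. We determine the exact extent of this phenomenon for every polyhedral penalty. Consider any convex estimator that exists at one or more data points where least squares shrinks completely. It can be computed from penalized least squares if and only if, up to a translation, it has the same penalty and a generator that does not increase under projection onto the penalty's normal cones. No group, smoothness, or strong duality is assumed. The converse allows arbitrary processing of the least squares output, and rests on a local-to-global convexity argument in the data and tuning parameter jointly. The same argument decides when one penalized likelihood estimator determines another. Applications include trend filtering and the lasso for generalized linear models.

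## 1. Introduction

Suppose that we fit penalized least squares to data $x\in\mathcal X$, keep the fit, and discard the data.

> Which other estimators can we still compute?

In the terminology of Vu (2018a), this asks for the largest collection of procedures for which the fit is computationally sufficient. We answer it for convex estimators and polyhedral penalties.

### 1.1 Motivation

Consider the problems
$$
\min_\theta\ \phi(\theta)-\langle x,\theta\rangle+\lambda\|D\theta\|_1 , \tag{1.1}
$$
where $\phi$ is convex. Least squares is the case $\phi=\frac12\|\cdot\|^2$. Let $\mathcal G$ be the closed group generated by reflections along the rows of $D$. The main theorem of Vu (2018b, Theorem 6.1) shows that least squares determines a solution of (1.1) whenever $\phi$ is $\mathcal G$-invariant and strong duality holds. It applies more generally to solar penalties, the support functions of sums of segments and rays.

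Invariance does not explain every known case. Barlow and Brunk (1972) obtained the same reduction for weighted isotonic regression, where the generator need not be symmetric. For trend filtering $\mathcal G$ is generally infinite, and the theorem does not cover the Poisson or logistic loss. Those estimators might still be complicated functions of the least squares fit. To settle this, one needs a converse that makes no assumption about how the fit is processed.

### 1.2 What this paper is about

The condition that matters concerns projections. For (1.1) it says that $\phi$ does not increase when $\theta$ is projected onto a hyperplane $(D\theta)_j=0$. For a general penalty, normal cones replace the hyperplanes. We call such generators *adapted*, and prove three results.

1. For every closed sublinear penalty, least squares is computationally minimal for all adapted generators (Theorem 3.2). This contains Vu's theorem and removes its duality assumption.
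2. For every polyhedral penalty, these estimators and their translates are the only convex estimators computable from least squares, subject to the existence condition in the abstract (Theorem 5.1). This is the main result.
3. For the generalized lasso, under a similar condition, one penalized likelihood estimator determines another exactly when their *unpenalized* versions give the same signs to $D\theta$ (Theorem 5.3).

Earlier converses fix a class of objectives and ask which sets admit a common minimizer. For objectives $\sum_i f(y_i)$, the compact convex sets all of whose translates do so are the submodular base polytopes (Kruglyak and Setterqvist, 2016; Kirisits, Scherzer and Setterqvist, 2019). Schoot Uiterkamp (2025) gives related characterizations of submodular and bisubmodular polyhedra. Here the polyhedron is arbitrary and the objectives are classified. The existence of a common dual minimizer is part of the conclusion.

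The mechanism behind the first result, that the second stage of the computation preserves a subgradient of the penalty, appears in Yu's (2013) sufficient condition for decomposing a proximal map. Our main contribution is in the two converses.

Section 2 fixes notation and Section 3 treats adapted generators. Section 4 contains the convexity argument, from which Section 5 derives the converses. Section 6 gives applications and Section 7 discusses the hypotheses.

## 2. Preliminaries

Let $\mathcal X$ be a Euclidean space and $\Gamma_0(\mathcal X)$ the set of proper closed convex functions on it. Projection onto a closed convex set $K$ is written $P_K$. We use standard convex analysis as in Rockafellar (1970).

### 2.1 Computational sufficiency

Following Vu (2018a), a function $R$ on $\mathcal X$ is *computationally sufficient* for a set-valued function $T$ if there is a set-valued $f$ such that $f(R(x))\subseteq T(x)$ for all $x$, with $f(R(x))\ne\emptyset$ whenever $T(x)\neq\emptyset$. Equivalently, on each fiber of $R$, the sets $T(x)$ are either all empty or have a common element.

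A function is sufficient for a collection if it is sufficient for every member. It is *computationally minimal* if, in addition, it is a function of every sufficient reduction. A singleton-valued member that is sufficient for its collection is automatically minimal.

### 2.2 Convex and expofam-type estimators

The *convex estimator* with objective $\Phi\in\Gamma_0(\mathcal X)$ is
$$
T(x)=\operatorname*{arg\,min}_\theta\ \Phi(\theta)-\langle x,\theta\rangle=\partial\Phi^*(x).
$$
Fix a nonempty closed convex set $C$ with support function $h_C$. When $\Phi=\phi+h_C$ with $\phi\in\Gamma_0(\mathcal X)$, the estimator is *expofam-type* with *generator* $\phi$, and we write it $T_\phi$. Penalized least squares is $U(x)=x-P_Cx$.

A generator $\psi$ is *Legendre* if it is strictly convex and differentiable on the nonempty interior of its domain and has no subgradients elsewhere. Then $\psi^*$ is Legendre too, and $\nabla\psi$ is a homeomorphism onto $M_\psi=\operatorname{int}\operatorname{dom}\psi^*$ with inverse $\nabla\psi^*$ (Rockafellar, 1970, Section 26). Log-partition functions of regular minimal exponential families are Legendre.

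### 2.3 Faces and normal cones

For $u\in\mathcal X$ and $z\in C$, put
$$
F(u)=\{z\in C:\langle z,u\rangle=h_C(u)\},\qquad N(z)=\{u: z\in F(u)\},\qquad L=(C-C)^\perp .
$$
Then $F(u)=C$ exactly when $u\in L$. Also $F(tu+\ell)=F(u)$ for $t>0$ and $\ell\in L$. The fibers of least squares are
$$
U^{-1}(u)=u+F(u). \tag{2.1}
$$
If $F(u)\neq\emptyset$, let $N_u$ be the normal cone at a relative interior point of $F(u)$. A linear function maximized over $C$ at that point is constant on $F(u)$, so
$$
u\in N_u=\bigcap_{z\in F(u)}N(z). \tag{2.2}
$$
In particular, $L=N_0$ is a normal cone.

**Definition 2.1.** An estimator $T$ is *anchored* if $T(x)\neq\emptyset$ for some $x$ with $U(x)\in L$.

For the generalized lasso we always take $\lambda>0$ and assume $D$ has no zero rows. Then $L=\ker D$, and anchoring asks that $T$ exist at one point where $DU(x)=0$. Any estimator that exists everywhere is anchored. We will see that so is every estimator in Vu's theorem.

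## 3. From projections to computational minimality

### 3.1 Adapted generators

**Definition 3.1.** A function $\phi\in\Gamma_0(\mathcal X)$ is *adapted* to $C$ if
$$
\phi(P_{N(z)}\theta)\le\phi(\theta)\qquad\text{for all } z\in C,\ \theta\in\mathcal X .
$$

**Theorem 3.2.** *Let $C$ be a nonempty closed convex set and let $\phi$ be adapted to $C$. Then $T_\phi$ is anchored, and with $u=U(x)$,*
$$
P_{N_u}\,\partial\phi^*(u)\ \subseteq\ T_\phi(x)=\partial\phi^*(u)\cap N(x-u). \tag{3.1}
$$
*Consequently $U$ is computationally minimal for the collection of all such $T_\phi$.*

*Proof.* Let $z=x-u\in F(u)$. The function to be minimized is $a+b$, where
$$
a(\theta)=\phi(\theta)-\langle u,\theta\rangle,\qquad b(\theta)=h_C(\theta)-\langle z,\theta\rangle .
$$
The term $b$ is nonnegative and vanishes exactly on $N(z)\supseteq N_u$. The vector $\theta-P_{N_u}\theta$ lies in the polar of $N_u$, so its inner product with $u$ is nonpositive. Adaptedness therefore gives
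$$
a(P_{N_u}\theta)\le a(\theta). \tag{3.2}
$$
Hence $\inf(a+b)=\inf a$, and the minimizers of $a+b$ are the minimizers of $a$ at which $b=0$. Together with (3.2) this proves (3.1). The left side of (3.1) depends only on $u$ and is nonempty whenever $T_\phi(x)$ is, so $U$ is sufficient. It is minimal because $\frac12\|\cdot\|^2$ is adapted.

Finally, $\phi\circ P_L\le\phi$. The restriction of $\phi$ to $L$ is therefore proper, and has a subgradient $u\in L$ at some point. For this $u$, the function $a$ attains its minimum over $L=N_u$, and hence over $\mathcal X$ by (3.2). By (3.1), $T_\phi$ is nonempty on $u+C$. ∎

### 3.2 Solar penalties

A solar penalty has $C=\sum_{j=1}^m I_jr_j$, where the *base vectors* $r_j$ are unit vectors and the $I_j$ are nonempty closed intervals. Such a set is a polyhedron. Let $H_r=r^\perp$ and $P_r=P_{H_r}$. Although there may be exponentially many normal cones, $m$ inequalities suffice.

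**Proposition 3.3.** *If $\phi\in\Gamma_0(\mathcal X)$ satisfies*
$$
\phi\circ P_{r_j}\le\phi,\qquad j=1,\dots,m, \tag{3.3}
$$
*then it is adapted to $C$. The converse holds if every $I_j$ is bounded and has more than one point.*

The proof is in Appendix A.1. The reflection along $r$ is $S_r=2P_r-I$. If $\phi$ is invariant under it, then
$$
\phi(P_r\theta)=\phi\big(\tfrac12\theta+\tfrac12S_r\theta\big)\le\phi(\theta).
$$
So Theorem 3.2 contains Theorem 6.1 of Vu (2018b).

Adapted generators need not be invariant. If $q$ is any $C^2$ function with compact support disjoint from the hyperplanes, then $\frac12\|\cdot\|^2+\varepsilon q$ is convex for small $\varepsilon$. Its derivative along $r_j$ vanishes on $H_{r_j}$, so it satisfies (3.3).

## 4. Convexity in the tuning parameter

For the converse, we must extract a global inequality from the fact that a function is constant on fibers. We do this by introducing a tuning parameter $s$. For a polyhedron, changing $s$ acts locally as a translation of the data, and so preserves convexity locally. The following theorem makes this global.

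**Theorem 4.1** (Tietze–Nakajima). *Let $O$ be an open convex set in a Euclidean space. Let $S\subseteq O$ be connected and closed in $O$. If each point of $S$ is the center of an open ball whose intersection with $S$ is convex, then $S$ is convex.*

The classical statement has $O$ equal to the whole space (see Bjorndahl and Karshon, 2010, Theorem 1). To deduce this version, join two points of $S$ by a path in $S$, which is possible by connectedness and local convexity. Let $Q\subseteq O$ be the convex hull of the path. The component of $S\cap Q$ containing the path is compact, connected and locally convex, so the classical statement applies to it.

In the rest of this section $C$ is a polyhedron, $\psi$ is Legendre, and **either $\psi=\frac12\|\cdot\|^2$ or $C$ is bounded**. For $y\in M_\psi$ put $F_\psi(y)=F(\nabla\psi^*(y))$.

**Lemma 4.2.** *For $s>0$, every $x\in M_\psi+sC$ has a unique decomposition*
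$$
x=y+sz,\qquad y\in M_\psi,\quad z\in F_\psi(y). \tag{4.1}
$$
*Write $y=Y_s(x)$ and $Y=Y_1$. The estimator $T_\psi$ is singleton-valued on $M_\psi+C$ and empty elsewhere, and $Y=\nabla\psi\circ T_\psi$ is continuous. If $\bar x=\bar y+\bar s\bar z$ is a decomposition (4.1), then*
$$
Y_s(x)=Y\big(x+(1-s)\bar z\big)\qquad\text{for all }(x,s)\text{ near }(\bar x,\bar s). \tag{4.2}
$$

The proof is in Appendix A.2. The map $Y$ gives the fitted values, and its fibers are $y+F_\psi(y)$. For least squares, $Y=U$.

**Lemma 4.3.** *Let $V\in\Gamma_0(\mathcal X)$ with $\operatorname{relint}\operatorname{dom}V\subseteq M_\psi+C$. Suppose that $V$ is constant on each fiber of $Y$ meeting $\operatorname{relint}\operatorname{dom}V$. Suppose also that $V$ is finite and constant on $y_0+C$ for some $y_0\in M_\psi$ with $F_\psi(y_0)=C$. Then*
$$
\sup_{z\in C}V(Y(x)+z)=V(x)\qquad\text{for all }x\in\operatorname{relint}\operatorname{dom}V .
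$$

*Proof.* Let $A=Y(\operatorname{relint}\operatorname{dom}V)\cup\{y_0\}$. For $y\in A$, let $v(y)$ be the value of $V$ on the fiber over $y$. Define
$$
O=\{(x,s,t): s>0,\ x\in M_\psi+sC,\ t\in\mathbb R\},
$$
$$
E=\{(x,s,t)\in O: Y_s(x)\in A,\ t\ge v(Y_s(x))\}.
$$
The set $O$ is open and convex. Let $\bar E$ be the closure of $E$ in $O$. We claim that $\bar E$ is convex.

The slice $E_1=\{(x,t):(x,1,t)\in E\}$ lies between $\operatorname{relint}\operatorname{epi}V$ and $\operatorname{epi}V$. It is therefore connected, with closure $\operatorname{epi}V$. Every point $(y+sz,s,t)$ of $E$, written as in (4.1), is joined to $(y+z,1,t)$ by a segment in $E$. Thus $E$ and $\bar E$ are connected.

By (4.2), each point of $O$ is the center of an open ball $W\subseteq O$ such that $E\cap W=\pi^{-1}(E_1)\cap W$, where
$$
\pi(x,s,t)=(x+(1-s)\bar z,\ t)
$$
for a suitable $\bar z$. The map $\pi$ is affine and surjective, so taking preimages commutes with closure. Hence
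$$
\bar E\cap W=\pi^{-1}(\operatorname{epi}V)\cap W. \tag{4.3}
$$
This set is convex, and Theorem 4.1 proves the claim. Since $\pi(x,1,t)=(x,t)$, equation (4.3) also shows that $(x,1,t)\in\bar E$ implies $V(x)\le t$.

Now let $x=y+z\in\operatorname{relint}\operatorname{dom}V$ with $y=Y(x)$, and let $z'\in C$. For $0<\varepsilon<1$, define $\rho>0$ by $(1-\varepsilon)\varepsilon+\varepsilon\rho=1$. Both
$$
(y+\varepsilon z,\ \varepsilon,\ v(y))\qquad\text{and}\qquad(y_0+\rho z',\ \rho,\ v(y_0))
$$
belong to $E$, the second because $F_\psi(y_0)=C$. Their average with weights $1-\varepsilon$ and $\varepsilon$ has $s=1$. Therefore
$$
V\big((1-\varepsilon)(y+\varepsilon z)+\varepsilon y_0+\varepsilon\rho z'\big)\le(1-\varepsilon)v(y)+\varepsilon v(y_0).
$$
As $\varepsilon\to0$ we have $\varepsilon\rho\to1$, and lower semicontinuity gives $V(y+z')\le v(y)=V(x)$. Equality holds for $z'=z$. ∎

## 5. From computational sufficiency to projections

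### 5.1 The largest collection

**Theorem 5.1.** *Let $C$ be a nonempty polyhedron, and let $T$ be a convex estimator with objective $\Phi\in\Gamma_0(\mathcal X)$. The following are equivalent.*

*(a) $T$ is anchored and $U$ is computationally sufficient for $T$.*

*(b) There are $\theta_0\in\mathcal X$ and $\phi$ adapted to $C$ such that*
$$
\Phi(\theta_0+\theta)=\phi(\theta)+h_C(\theta)\qquad\text{for all }\theta .
$$

*When these hold, $\theta_0$ can be any element common to the sets $T(x)$ on a fiber $u_0+C$ with $u_0\in L$.*

*Thus the estimators $\theta_0+T_\phi$ with $\phi$ adapted form the largest collection of anchored convex estimators for which $U$ is sufficient, and $U$ is computationally minimal for it.*

Statement (a) does not assume that $T$ uses the penalty $h_C$, or any penalty at all. We need one more lemma, proved in Appendix A.3.

**Lemma 5.2.** *Let $C$ be a polyhedron and let $g\in\Gamma_0(\mathcal X)$ be finite at some $u_0\in L$. If $g(U(x))\le g(x-z)$ for all $x\in\mathcal X$ and $z\in C$, then $g$ and $g^*$ are adapted to $C$.*

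*Proof of Theorem 5.1.* Theorem 3.2 gives (b) ⇒ (a) and minimality. Assume (a). For each fiber $u+F(u)$ on which $T$ is not empty, choose an element $\tau(u)$ common to all of its sets $T(x)$. By anchoring, $\theta_0=\tau(u_0)$ is defined for some $u_0\in L$. Replacing $\Phi$ by $\Phi(\theta_0+\cdot)$, we may assume $\theta_0=0$.

Put $V=\Phi^*$, so that $T=\partial V$. Every point of $u_0+C$ minimizes $V$, so $V$ is finite and constant there.

*Step 1: $V$ is constant on each fiber meeting $\operatorname{relint}\operatorname{dom}V$.* Let $x=u+z$ be in that relative interior, with $z\in F(u)$. Put $u_t=(1-t)u_0+tu$. For $0<t\le1$ we have $F(u_t)=F(u)$ and
$$
u_t+z=(1-t)(u_0+z)+tx\in\operatorname{relint}\operatorname{dom}V .
$$
So $V$ has a subgradient at $u_t+z$, and $\tau(u_t)$ is defined.

For any $z'\in F(u)$, the function $t\mapsto V(u_t+z')$ is therefore finite, closed and convex on $[0,1]$, hence continuous. It has subgradient $\langle\tau(u_t),u-u_0\rangle$ at $t$. Consequently
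$$
V(u+z')=V(u_0+z')+\int_0^1\langle\tau(u_t),u-u_0\rangle\,dt .
$$
The right side does not depend on $z'$.

*Step 2: construction of the generator.* Define
$$
g(y)=\sup_{z\in C}V(y+z).
$$
This function is closed, convex and finite at $u_0$. By its definition,
$$
V(x)\le g(x-z)\qquad\text{for all }x\in\mathcal X,\ z\in C. \tag{5.1}
$$
Step 1 and Lemma 4.3 give $g(U(x))=V(x)$ on $\operatorname{relint}\operatorname{dom}V$.

Approach any other $x\in\operatorname{dom}V$ along a segment from the relative interior. The function $V$ is continuous on that segment and $g\circ U$ is lower semicontinuous, so $g(U(x))\le V(x)$. This inequality is trivial outside $\operatorname{dom}V$. With (5.1), we obtain
$$
V(x)=g(U(x))=\min_{z\in C}g(x-z)\qquad\text{for all }x .
$$
Taking conjugates gives $\Phi=g^*+h_C$, and $g^*$ is adapted by Lemma 5.2. ∎

### 5.2 Replacing least squares

The same method compares any two Legendre generators. As a reduction, $T_\psi$ is regarded as taking the value $\emptyset$ where no solution exists.

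**Theorem 5.3.** *Let $C$ be a polytope and let $\phi,\psi$ be Legendre. Suppose $T_\phi(x_0)\ne\emptyset$ for some $x_0$ with $T_\psi(x_0)\in L$. The following are equivalent.*

*(a) $T_\psi$ is computationally sufficient for $T_\phi$.*

*(b) Whenever $T_\phi(x)$ exists, so does $T_\psi(x)$, and $\nabla\phi(T_\phi(x))=\nabla\psi(T_\psi(x))$.*

*(c) $M_\phi\subseteq M_\psi$, and $F_\phi(y)=F_\psi(y)$ for all $y\in M_\phi$.*

*Proof.* Write $Y^\phi$ and $Y^\psi$ for the fitted values.

(a) ⇒ (b). Each fiber of $T_\psi$ that meets $M_\phi+C$ lies in a set $y+F_\phi(y)$, which is bounded. The fiber on which $T_\psi=\emptyset$ is the complement of a convex set, so it is empty or unbounded. Hence $M_\phi+C\subseteq M_\psi+C$.

Let $V=(\phi+h_C)^*$. It has subgradients exactly on the open set $M_\phi+C$, which therefore equals $\operatorname{relint}\operatorname{dom}V$. On $y+F_\phi(y)$ it takes the constant value $\phi^*(y)$. Thus Lemma 4.3 applies, with $y_0=Y^\psi(x_0)$. Since $h_C$ is finite, interchanging suprema gives
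$$
\sup_{z\in C}V(y+z)=\phi^*(y)\qquad\text{for every }y.
$$
For $x\in M_\phi+C$, put $y=Y^\psi(x)$ and $\theta=T_\phi(x)$. As $x-y\in C$, the lemma yields
$$
\phi^*(y)=V(x)=\langle x,\theta\rangle-\phi(\theta)-h_C(\theta)\le\langle y,\theta\rangle-\phi(\theta).
$$
This forces $y=\nabla\phi(\theta)$.

(b) ⇒ (c). Every $y\in M_\phi$ is a value of $Y^\phi$, and hence of $Y^\psi$, so $y\in M_\psi$. For $z\in C$,
$$
z\in F_\phi(y)\iff Y^\phi(y+z)=y\iff Y^\psi(y+z)=y\iff z\in F_\psi(y).
$$

(c) ⇒ (a). By (4.1), $T_\phi(x)$ exists exactly when $Y^\psi(x)$ exists and lies in $M_\phi$. It then equals $\nabla\phi^*(Y^\psi(x))$. ∎

In particular, sufficiency is symmetric when $M_\phi=M_\psi$. For the generalized lasso, the face $F(\theta)$ and the vector $\operatorname{sign}D\theta$ determine each other (Ziegler, 1995, Chapter 7). The equality in (c) then becomes
$$
\operatorname{sign}D\nabla\phi^*(y)=\operatorname{sign}D\nabla\psi^*(y),\qquad y\in M_\phi. \tag{5.2}
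$$
This involves only the unpenalized estimators, so sufficiency at one value of $\lambda$ implies sufficiency at all values.

## 6. Consequences

For smooth generators, the main theorem gives a simple test.

**Corollary 6.1.** *Let $h_C=\lambda\|D\cdot\|_1$ and let $\phi$ be Legendre. Then $T_\phi$ is anchored and $U$ is sufficient for it if and only if $\phi\circ P_r\le\phi$ for every base vector $r$. If $\phi$ is finite, this is equivalent to*
$$
\langle r,\nabla\phi(\theta)\rangle=0\quad\text{whenever}\quad\langle r,\theta\rangle=0. \tag{6.1}
$$

*Proof.* One direction follows from Proposition 3.3 and Theorem 3.2. For the other, take $u_0$ and $\theta_0$ as in Theorem 5.1. Then
$$
u_0+C\subseteq\nabla\phi(\theta_0)+F(\theta_0).
$$
A compact set contains no other translate of itself, so $F(\theta_0)=C$ and $\theta_0\in\ker D$. Translation by $\theta_0$ preserves $h_C$ and commutes with each $P_r$. Cancel $h_C$ in Theorem 5.1(b) and apply Proposition 3.3. Finally, (6.1) says that $\phi$ is minimized along each line parallel to $r$ where that line meets $H_r$. ∎

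### 6.1 Weighted fused lasso and isotonic regression

Give $\mathbb R^n$ the inner product $\sum_iw_ia_ib_i$, with $w_i>0$. Projection onto $\{\theta_i=\theta_j\}$ replaces both coordinates by their weighted mean. By Jensen's inequality, $\sum_iw_if(\theta_i)$ satisfies (3.3) for every $f\in\Gamma_0(\mathbb R)$. So does the nonseparable generator $\log\sum_iw_ie^{\theta_i}$.

Theorem 3.2 therefore applies to weighted fused lasso and isotonic regression on any graph. This includes the result of Barlow and Brunk (1972), which Vu (2018b) recovers only for equal weights.

### 6.2 Exponential families

Let $X$ be a random vector not concentrated on an affine hyperplane. Suppose that $\phi(\theta)=\log\mathbb Ee^{\langle\theta,X\rangle}$ has open domain.

**Corollary 6.2.** *The generalized lasso estimator $T_\phi$ is anchored and computable from $U$ if and only if*
$$
\mathbb E\big[\langle r,X\rangle\mid P_rX\big]=0\qquad\text{for every base vector }r .
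$$

*Proof.* The condition gives $\phi\circ P_r\le\phi$ by the conditional Jensen inequality. Conversely, $\phi\circ P_r\le\phi$ gives $\mathbb E[\langle r,X\rangle e^{\langle\theta,P_rX\rangle}]=0$ for $\theta\in H_r$ near zero. Uniqueness of Laplace transforms then gives the condition. Apply Corollary 6.1. ∎

Reflection invariance requires the conditional law of $\langle r,X\rangle$ to be symmetric. The corollary shows that only its mean matters.

### 6.3 Trend filtering

Let $f$ and $k$ be Legendre functions on $\mathbb R$ with $M_f\subseteq M_k$. Put $\phi(\theta)=\sum_if(\theta_i)$, $\psi(\theta)=\sum_ik(\theta_i)$, and $\sigma=(k')^{-1}\circ f'$.

**Corollary 6.3.** *Suppose $D\mathbf 1=0$. Then $T_\psi$ is sufficient for $T_\phi$ if and only if every row of $D$ has exactly two nonzero entries, or $\sigma$ is affine.*

*Proof.* Theorem 5.3 applies with $x_0=c\mathbf 1$ for any $c\in M_f$. Let $J=\operatorname{int}\operatorname{dom}f$. Condition (5.2) says that $\operatorname{sign}D\sigma(\theta)=\operatorname{sign}D\theta$ on $J^n$, with $\sigma$ acting coordinatewise. Since $\sigma$ is strictly increasing, this holds in both stated cases.

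Conversely, suppose it holds and some row has three nonzero entries, say $d_1,d_2,d_3$. Fix $a\in J$ and put $m_i(t)=d_i[\sigma(a+t/d_i)-\sigma(a)]$. Perturbing those three coordinates of $a\mathbf 1$ gives
$$
m_1(s)+m_2(t)+m_3(-s-t)=0
$$
for small $s,t$. Setting each variable to zero in turn shows that $m_1(t)=m_2(t)=-m_3(-t)$. Thus $m_1$ is additive near zero, and by continuity it is linear there. So $\sigma$ is locally affine on $J$, hence affine. ∎

**Comparison with existing results.** The reduction for first differences is known (Dümbgen and Kovac, 2009; Vu, 2018b; Sadhanala et al., 2022). For differences of order two or more, take $k(t)=t^2/2$. The corollary shows that least squares is sufficient only when $f$ is quadratic. No processing of the least squares trend filter recovers the Poisson or logistic one on all of $\mathcal X$. Read through Corollary 6.2, this is a relative of the regression characterizations of the normal law in Kagan, Linnik and Rao (1973).

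### 6.4 Generalized linear models

Let $A$ be a design matrix of full column rank whose column $0$ is $\mathbf 1$. For a finite, differentiable, strictly convex $f$, consider
$$
\min_\beta\ \sum_i f((A\beta)_i)-\langle y,A\beta\rangle+\lambda\sum_{j\ge1}|\beta_j|. \tag{6.2}
$$
Call $A$ *balanced* if, under the empirical distribution of its rows, the conditional mean of each covariate given the others is an affine function of them. Every full factorial design is balanced, whatever the numerical values of its levels. The condition is a finite-sample relative of the linearity condition of Li and Duan (1989).

**Corollary 6.4.** *If $A$ is balanced, the least squares lasso is sufficient for every estimator (6.2), and each has the same signs of penalized coefficients as least squares whenever it exists. Conversely, if the least squares lasso is sufficient for either the Poisson or the logistic lasso, then $A$ is balanced.*

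*Proof.* Let $\mathcal X$ be the column space, $\theta=A\beta$, and $x=P_{\mathcal X}y$. Let $e^j$ be the residual from regressing column $j$ on the others. Then $\beta_j=\langle e^j,\theta\rangle/\|e^j\|^2$, so (6.2) is a generalized lasso. It is anchored at $x=f'(0)\mathbf 1$. Condition (6.1) reads
$$
\sum_ie^j_i\,f'((A\beta)_i)=0\quad\text{whenever }\beta_j=0. \tag{6.3}
$$
Group the rows that agree outside column $j$. Balance says exactly that $e^j$ sums to zero over each group, for each $j\ge1$. This implies (6.3), and the claim about signs follows from Theorem 5.3.

For $f=\exp$, linear independence of distinct exponentials shows that (6.3) forces every group sum to vanish. For the logistic loss, multiply (6.3) by $e^{-\beta_0}$ and let $\beta_0\to-\infty$ to reduce to the Poisson case. ∎

## 7. Discussion

Theorem 5.1 describes which convex estimators a polyhedral least squares fit retains. Neither of its two restrictions can simply be deleted.

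**Anchoring.** Take $C=[-1,1]$ and $\phi(\theta)=e^\theta+2\theta$. Then $T_\phi(x)$ exists only for $x>1$, where the fibers of $U$ are single points. So $U$ is sufficient for a trivial reason. The estimator is not anchored, and hence does not have the form in Theorem 5.1(b).

**Curved penalties.** Take the unit disc for $C$ and $\phi(\theta)=\theta_1^2+2\theta_2^2$. The only nontrivial fiber of $U$ is $C$, where $T_\phi=0$, so Theorem 5.1(a) holds. A representation (b) would need $\theta_0=0$, the only point where the objective is not differentiable. But $\phi$ is not adapted: its proximal map sends $(1,1)$ off its ray, which Lemma A.1 forbids. Thus Theorem 3.2 covers generalized group lasso penalties, but an exact description for them needs a different condition.

**Restricted data.** As in Vu (2018a,b), sufficiency here refers to all $x\in\mathcal X$. The positive results pass to any subset. The converses do not address sufficiency on a discrete sample space alone.

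## Appendix A. Additional proofs

### A.1 Proof of Proposition 3.3

We use a classical invariance criterion (Brezis, 1973, Chapter IV), and include its short proof.

**Lemma A.1.** *Let $K$ be nonempty, closed and convex, and let $\phi\in\Gamma_0(\mathcal X)$. Then $\phi\circ P_K\le\phi$ if and only if $\operatorname{prox}_{t\phi}(K)\subseteq K$ for all $t>0$.*

*Proof.* Suppose $\phi\circ P_K\le\phi$, and let $p=\operatorname{prox}_{t\phi}(k)$ with $k\in K$. Replacing $p$ by $P_Kp$ increases neither $\phi$ nor the distance to $k$. By uniqueness, $p\in K$.

Conversely, let $k=P_K\theta$ and $p=\operatorname{prox}_{t\phi}(k)\in K$. The Moreau envelope $\phi_t$ has gradient $(k-p)/t$ at $k$, so
$$
\phi_t(\theta)\ge\phi_t(k)+t^{-1}\langle k-p,\theta-k\rangle\ge\phi_t(k).
$$
Let $t\downarrow0$, so that $\phi_t\uparrow\phi$. ∎

Let $z=\sum_j\alpha_jr_j$ with $\alpha_j\in I_j$. Then $\theta\in N(z)$ exactly when each $\alpha_j$ maximizes $\alpha\langle r_j,\theta\rangle$ over $\alpha\in I_j$. Thus $N(z)=\bigcap_jK_j$, where $K_j$ is $H_{r_j}$, a closed half-space bounded by it, or $\mathcal X$.

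In each case $P_{K_j}\theta$ is either $\theta$ or $P_{r_j}\theta$. Under (3.3), the proximal maps therefore preserve every $K_j$, and hence $N(z)$. Lemma A.1 shows that $\phi$ is adapted.

For the converse, let $\theta\in H_{r_j}$. Choose a maximizing $\alpha_i\in I_i$ for each $i$, with $\alpha_j$ in the interior of $I_j$. The resulting $z$ satisfies $\theta\in N(z)\subseteq H_{r_j}$. So $H_{r_j}$ is a union of normal cones, and is preserved by the proximal maps of an adapted function. Lemma A.1 gives (3.3). ∎

### A.2 Proof of Lemma 4.2

For least squares, $Y_s=I-P_{sC}$, and everything except (4.2) is standard.

If $C$ is bounded, then $\partial(\psi+sh_C)=\partial\psi+sF$. Solutions $\theta$ for this objective thus correspond to decompositions (4.1), through $y=\nabla\psi(\theta)$. There is at most one by strict convexity, and none unless $x\in M_\psi+sC$. Since $(\psi+sh_C)^*(y+sz)\le\psi^*(y)$ for $z\in C$, the conjugate is finite on the open set $M_\psi+sC$. It has exactly one subgradient at each point there, so it is continuously differentiable. This proves existence and continuity.

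For (4.2), put
$$
x'=x+(1-s)\bar z,\qquad y=Y(x'),\qquad z'=x'-y,\qquad z=\bar z+(z'-\bar z)/s .
$$
As $(x,s)\to(\bar x,\bar s)$, the point $x'$ tends to $\bar y+\bar z$, where $Y=\bar y$. So these quantities are defined nearby, and both $z'$ and $z$ tend to $\bar z$. Also $x=y+sz$.

Describe $C$ by finitely many linear inequalities. Those strict at $\bar z$ remain strict at $z$ and $z'$. For those tight at $\bar z$, the slack at $z$ is $1/s$ times the slack at $z'$. Hence $z\in C$, and the same inequalities are tight at $z$ and $z'$. It follows that $N(z)=N(z')\ni\nabla\psi^*(y)$, so $Y_s(x)=y$. ∎

### A.3 Proof of Lemma 5.2

Fix $z\in C$ and $y\in\mathcal X$. Put $u=P_{N(z)}y$ and $d=y-u$. Then $d\perp u$, and $d$ lies in the polar of $N(z)$. For a polyhedron this polar is the cone generated by $C-z$. So there is $\varepsilon\in(0,1)$ with
$$
z,\ z+\varepsilon d\in F(u). \tag{A.1}
$$
Every $v$ on the segment $[u_0,u]$ has $F(v)\supseteq F(u)$. The hypothesis, applied to $x=v+z+\varepsilon d$, gives $g(v)\le g(v+\varepsilon d)$.

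Define $v_0=u_0$ and $v_{i+1}=(1-\varepsilon)v_i+\varepsilon u$. Then
$$
g(v_{i+1})\le g(v_{i+1}+\varepsilon d)=g\big((1-\varepsilon)v_i+\varepsilon y\big)\le(1-\varepsilon)g(v_i)+\varepsilon g(y).
$$
Since $g(v_0)$ is finite, $\limsup_i g(v_i)\le g(y)$. Since $v_i\to u$, lower semicontinuity gives $g(u)\le g(y)$. Thus $g$ is adapted.

By (A.1) and (2.2), $d$ is orthogonal to $N_u$. Applying (3.2) to $g$ gives
$$
g^*(u)=\sup_{w\in N_u}\{\langle w,u\rangle-g(w)\}=\sup_{w\in N_u}\{\langle w,y\rangle-g(w)\}\le g^*(y).
$$
So $g^*$ is adapted as well. ∎
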